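\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,lined]{algorithm2e}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\ropt}{\rho_{\mathrm{opt}}}
\newcommand{\rfix}{\rho_{\mathrm{fix}}}

\begin{document}

\title{Learning the optimal asymptotic rate from step lengths in
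polyhedral and smooth convex feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a deterministic projection method for finitely many
intersecting closed convex sets in $\R^d$, which chooses the sets and the
relaxation parameters from the lengths of its past steps alone.
Suppose that the tangent cones of the sets at its limit are polyhedral, as
they are for polyhedra and smooth sets.
Then its asymptotic rate is at least as good as the best local linear rate
that a projection method with complete knowledge of the sets and the
iterates can guarantee.
For arbitrary closed convex sets, it matches the guarantee of every
prescribed order.
We do not bound the duration of the learning phase.
\end{abstract}

\section{Introduction}

A point in the intersection of finitely many closed convex sets can be
approximated by projecting onto one set at a time, see \cite{Bregman} and
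the survey \cite{BB}.
The speed of this process depends on the order of the sets and on the
relaxation parameters.
Rates are known for cyclic orders, see \cite{Yu} for recent tight bounds in
the case of hyperplanes, and for random orders, see \cite{Leventhal} and
\cite{Strohmer}.
The effect of the order on the Kaczmarz method is illustrated in
\cite{Hansen}.

\medskip

Adaptive methods try to do better by looking at the problem.
The oldest of them projects onto the remotest set, see \cite{Agmon} and
\cite{Motzkin}.
This rule and its descendants in \cite{Gower} and \cite{Nutini} use distances
to sets onto which they do not project.
Methods that learn a sampling rule from partial information have been
developed for constrained stochastic optimization in \cite{Cotter} and for
coordinate descent in \cite{Salehi}.
All of these rules aim at the progress that is available in a single step.
We are not aware of an earlier rule that provably competes with the best
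possible order.

\medskip

Rieger \cite{Rieger} proposed to select the projections from the lengths of
the steps already taken, which are available at almost no cost.
His projection algorithm with memory (PAM) records the latest step length for
each transition between two sets and follows the best record.
He proved that PAM converges, observed that it can outperform cyclic and
random orders, and regarded a rate as out of reach.
His proposal raises a basic question.
How much speed must a method give up if it knows nothing about the problem
except for one number per step?

\medskip

We prove that, asymptotically and for a large class of problems, it need not
give up any.
There is one deterministic rule, which depends only on the number of sets and
on the permitted relaxation parameters, with the following property.
Its iterates always converge to a solution $x^*$.
If the tangent cones of the sets at $x^*$ are polyhedral, then
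\[\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\ropt(x^*).\]
Here $\ropt(x^*)$ is the best linear rate that can be guaranteed near $x^*$
by a method that knows the sets and the iterates and may plan arbitrarily far
ahead.
The assumption holds for all polyhedra, including affine subspaces and boxes,
and for smooth sets.
No regularity of the intersection is assumed.
For arbitrary closed convex sets, we obtain the same bound with the best rate
of a prescribed order in place of $\ropt(x^*)$.
Section \ref{sec:examples} shows that prescribed orders, independent random
choices and the remotest-set rule can each miss the optimal rate by an
arbitrarily large factor in the number of steps per digit.

As in \cite{Rieger}, cost is measured in projections.
Our result is asymptotic, and the rule is not meant as a practical solver.

\medskip

The difficulty is that the error may shrink faster than our uncertainty about
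the iterate, so that this uncertainty grows relative to the error.
In addition, a step length does not tell us which face of a polyhedron has
been hit.
We show that if these effects obstructed optimal control, they would persist
in a stationary process of projections onto the tangent cones.
For such a process, a dimension count, the theorem of Pythagoras and a
comparison of volumes show that nothing relevant remains hidden.

Several ingredients are borrowed.
Selection by the most recent record comes from \cite{Rieger}, and searching
through a countable family of controllers is an idea from universal adaptive
control, see \cite{Martensson}.
Magnifying and averaging over scales to obtain a stationary process is a
technique of Furstenberg, see \cite{Furstenberg}, and Lemma \ref{lem:entropy}
is a variant of Pinsker's formula from entropy theory.
For subspaces, our two benchmarks are known in the theory of switched systems
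as the lower spectral radius \cite{Bochi} and the stabilization radius
\cite{Jungers}.

\section{The algorithm}

Throughout, $C_1,\ldots,C_N\subset\R^d$ are closed convex sets with
$C:=\cap_{j=1}^NC_j\neq\emptyset$, and $\Lambda\subset(0,2]$ is a set of
permitted relaxation parameters with $1\in\Lambda$.
The setting of \cite{Rieger} is $\Lambda=\{1\}$.
We define the benchmark in Section \ref{sec:benchmark} and our method in
Section \ref{sec:method}.

\medskip

An \emph{operation} is a pair $a=(j,\lambda)\in\{1,\ldots,N\}\times\Lambda$.
It acts by
\[T_ax:=x+\lambda(\proj(x,C_j)-x).\]
A projection method generates iterates $x_{k+1}=T_{a_k}x_k$, and the numbers
$\|x_{k+1}-x_k\|$ are its step lengths.
The sequence of operations $(1,1),\ldots,(N,1)$ is called a \emph{sweep}, and
the \emph{length} of a sweep is the sum of its $N$ step lengths.
It is well known, see \cite{BB}, that $T_a$ is nonexpansive and satisfies
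\begin{equation}\label{fejer}
\|T_ax-z\|^2\le\|x-z\|^2-\tfrac{2-\lambda}{\lambda}\|T_ax-x\|^2
\quad\forall\,x\in\R^d,\ z\in C.
\end{equation}

\begin{lemma}[basic estimates]\label{lem:basic}
The following holds along any sequence of operations.
\begin{itemize}
\item [i)] The numbers $\dist(x_k,C)$ and $\|x_k-z\|$, $z\in C$, are
nonincreasing in $k$.
\item [ii)] A sweep that starts at $x$ has length at most $N\dist(x,C)$.
If a sweep of length $\sigma$ ends at $x$, then $\max_j\dist(x,C_j)\le\sigma$.
\item [iii)] If the sequence contains infinitely many sweeps, then their
lengths tend to zero, the iterates converge to some $x^*\in C$, and
$\|x_k-x^*\|\le2\dist(x_k,C)$ for all $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Part i) follows from \eqref{fejer}.
Part ii) holds because a step of a sweep is no longer than the current
distance to $C$, and because a sweep visits every set.
By \eqref{fejer}, the step lengths within sweeps are square summable.
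By ii), the end points of the sweeps thus have a cluster point $x^*\in C$,
and i) yields convergence.
With $z:=\proj(x_k,C)$, we have
$\|x_k-x^*\|\le\|x_k-z\|+\|x^*-z\|\le2\|x_k-z\|$.
\end{proof}

\subsection{The benchmark: methods with full information}\label{sec:benchmark}

\begin{definition}[optimal rates]\label{def:rates}
A number $\rho\in(0,1]$ is called attainable at $z\in C$ if there exist
$\beta,\delta>0$ such that for every $x_0$ with $\|x_0-z\|\le\delta$, some
sequence of operations yields
\[\dist(x_k,C)\le\beta\rho^k\dist(x_0,C)\quad\forall\,k\in\N.\]
We write $\ropt(z)$ for the infimum of all attainable numbers, and $\rfix(z)$
for the infimum of those for which a single sequence serves all such $x_0$.
\end{definition}

Clearly $\ropt(z)\le\rfix(z)\le1$.
The next lemma shows that $\ropt$ bounds every linear rate guarantee of the
usual form from below.
The compactness argument in part ii) is standard for switched systems, see
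\cite{Jungers}, and part iii) is related to the results in \cite{Luke}.

\begin{lemma}[properties of the optimal rate]\label{lem:opt}
Let $z\in C$.
\begin{itemize}
\item [i)] If a deterministic or random projection method satisfies
$\E\dist(x_k,C)\le\beta\rho^k\dist(x_0,C)$ for all $k$ and all $x_0$ near $z$,
then $\ropt(z)\le\rho$.
\item [ii)] If the sets are affine subspaces and $C\neq\R^d$, then $\ropt$
does not depend on $z$, and there exists $x_0\notin C$ from which every
sequence of operations yields $\dist(x_k,C)\ge\ropt^k\dist(x_0,C)$ for all
$k\ge1$.
\item [iii)] If $\ropt(z)<1$, then there exists $\kappa\ge1$ such that
$\dist(x,C)\le\kappa\max_j\dist(x,C_j)$ for all $x$ near $z$.
\end{itemize}
\end{lemma}

\begin{proof}
i) We may assume $\rho<1$.
Let $r\in(\rho,1)$, and choose $L\ge1$ with $\beta\rho^L\le r^L$.
From every point of a small ball around $z$, some $L$ operations reduce the
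distance to $C$ at least by the factor $r^L$.
The iterates stay in this ball, so we can repeat this and obtain
$\dist(x_k,C)\le r^{k-L}\dist(x_0,C)$.
Hence $r$ is attainable.

ii) We may assume $0\in C$.
The maps $T_a$ are then linear and symmetric, fix $C$ pointwise and preserve
$C^\perp$.
It therefore suffices to consider unit vectors $x_0\in C^\perp$, and $z$ plays
no role.
If the claim were false, the unit sphere of $C^\perp$ would be covered by
open sets of the form $\{x:\|T_{a_{k-1}}\cdots T_{a_0}x\|<r^k\}$ with $k\ge1$
and $0<r<\ropt$.
Take a finite subcover.
By concatenation, the largest $r$ that occurs in it is attainable, which is
a contradiction.

iii) There exists $L\ge1$ such that from every $x_0$ near $z$, some $L$
operations yield $\dist(x_L,C)\le\frac12\dist(x_0,C)$.
By nonexpansiveness,
\[\|x_{k+1}-x_0\|\le\|x_k-x_0\|+\|T_{a_k}x_0-x_0\|
\le\|x_k-x_0\|+2\max_j\dist(x_0,C_j).\]
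Thus $\frac12\dist(x_0,C)\le\|x_L-x_0\|\le2L\max_j\dist(x_0,C_j)$.
\end{proof}

\subsection{A projection algorithm that learns plans}\label{sec:method}

Where PAM keeps a record for every transition between two sets, our method
keeps a record for every finite feedback strategy.
We now define these strategies.

Fix a sequence $(\lambda_i)_{i\ge1}$ that is dense in $\Lambda$.
For integers $L,m\ge1$, a \emph{block} consists of $L$ operations with
parameters in $\{\lambda_1,\ldots,\lambda_m\}$, followed by a sweep.
The finite set of these blocks is denoted by $W_{L,m}$.
For $y\in\R_{\ge0}^{L+N}$, let $\tau(y)$ be the sum of the last $N$ entries,
and let $[y]_n$ be the vector with entries $\min\{\lfloor ny_i\rfloor/n,n\}$.
The rounded vectors $[y]_n$ form a finite set $Y_{L,n}$, whose elements we
call \emph{reports}.

\begin{definition}[plan]
A plan of type $(L,m,n)$ is a map $\pi$ that assigns a block in $W_{L,m}$ to
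every list of fewer than $n$ reports from $Y_{L,n}$.
Its cost is $\ell(\pi):=n(L+N)$.
\end{definition}

A plan is executed by Algorithm \ref{alg:run}.
It measures the steps of each block in units of the preceding sweep.

\begin{algorithm}
\caption{One run of a plan}\label{alg:run}
\KwIn{plan $\pi$ of type $(L,m,n)$, $\xi_0\in\R^d$, $\sigma_0>0$}
\For{$i\gets0$ \KwTo $n-1$}{
apply the block $\pi(\hat y_0,\ldots,\hat y_{i-1})$ to $\xi_i$\;
$\xi_{i+1}\gets$ its end point, $s_i\gets$ the vector of its step lengths\;
$\sigma_{i+1}\gets\tau(s_i)$, $\hat y_i\gets[s_i/\sigma_i]_n$\;}
\Return $(\xi_n,\sigma_n)$\;
\end{algorithm}

There are finitely many plans of each type, so we can fix an enumeration
$\pi_1,\pi_2,\ldots$ of all plans.
We write $\ell_i:=\ell(\pi_i)$, and we let $(g_p)_{p\ge1}$ be the sequence
$1,1,2,1,2,3,\ldots$, which contains every positive integer infinitely often.
Our method is Algorithm \ref{alg:main}.

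\begin{algorithm}
\caption{Projection algorithm with plans}\label{alg:main}
\KwIn{$C_1,\ldots,C_N\subset\R^d$, $x_0\in\R^d$}
apply a sweep to $x_0$, with end point $x$ and length $\sigma$\;
$k\gets N$, $h\gets0$, $p\gets1$, $D_i\gets\infty$ for all $i\ge1$\;
\While{true}{
\eIf{$h+\ell_{g_p}\le\sqrt k$}{
\tcc{carry out a trial}
$i\gets g_p$, $h\gets h+\ell_i$, $p\gets p+1$\;}{
\tcc{follow the best record}
$i\gets$ the smallest index for which $D_i$ is minimal\;}
$(x,\sigma')\gets$ output of Algorithm \ref{alg:run} with input
$(\pi_i,x,\sigma)$\;
$D_i\gets(\sigma'/\sigma)^{1/\ell_i}$, $\sigma\gets\sigma'$,
$k\gets k+\ell_i$\;}
\end{algorithm}

We denote by $x_k$ the iterate after $k$ operations, and we add three
comments.
\begin{itemize}
\item [i)] If a sweep has length zero, the current point lies in $C$.
In this case, the computation stops at once, and we continue the sequence
$(x_k)_{k\in\N}$ as a constant.
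\item [ii)] All decisions depend on step lengths only.
The algorithm does not inspect the sets, the iterates or the dimension, and
every projection it computes is carried out and counted.
\item [iii)] The record $D_i$ is the contraction per operation observed in
the latest run of $\pi_i$.
At any time, only finitely many records are finite.
Every plan is tried infinitely often, but the trials consume at most $\sqrt k$
of the first $k$ operations.
\end{itemize}

\section{Admissible problems}

For $z\in C$, the tangent cone $K_j$ of $C_j$ at $z$ is the closure of
$\cup_{\sigma>0}(C_j-z)/\sigma$.

\begin{definition}[admissible problem]
The problem is called admissible at $z\in C$ if the cones $K_1,\ldots,K_N$
are polyhedral.
\end{definition}

\begin{example}[some admissible problems]
The problem is admissible at every $z\in C$ if each set is of one of the
following two kinds.

i) It is a polyhedron, such as an affine subspace, a half-space, a box or an
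$\ell^1$-ball.

ii) It is given by finitely many differentiable convex inequalities that hold
strictly at some common point, as is the case for balls and ellipsoids.
Its tangent cone is then described by the gradients of the active
constraints.
\end{example}

Fix $z\in C$.
If we apply a block $w$ to a point $u\in\R^d$, using the cones $K_j$ in place
of the sets $C_j$, we obtain an end point $Q(u,w)$, a vector $y(u,w)$ of step
lengths, and the length $t(u,w):=\tau(y(u,w))$ of the closing sweep.
These functions are continuous in $u$.

\begin{lemma}[magnification]\label{lem:zoom}
Let $x'$ be the end point and $s$ the vector of step lengths when the block
$w$ is applied to $z+\sigma u$ with the sets $C_j$.
Then
\[(x'-z)/\sigma\to Q(u,w)\quad\text{and}\quad s/\sigma\to y(u,w)
\quad\text{as }\sigma\searrow0,\]
uniformly for $u$ in bounded sets.
\end{lemma}

\begin{proof}
Let $p_\sigma:=\proj(u,(C_j-z)/\sigma)$ and $p:=\proj(u,K_j)$.
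As $\sigma\searrow0$, the sets $(C_j-z)/\sigma$ increase to a dense subset of
$K_j$, so
\[\|p_\sigma-p\|^2\le\|u-p_\sigma\|^2-\|u-p\|^2\to0.\]
Since projections are nonexpansive, this convergence is uniform on bounded
sets, and it carries over to finite sequences of operations.
\end{proof}

Admissibility enters our analysis only through the following lemma.
It is essential that \eqref{pythagoras} holds on the whole space.

\begin{lemma}[linear pieces]\label{lem:pieces}
Let the problem be admissible at $z$, and let $w$ be a block.
Then $\R^d$ is covered by finitely many closed convex cones
$Z_{w,1},Z_{w,2},\ldots$, and there are linear maps $A_{w,f}$ and
$\Delta_{w,f,i}$ such that
\begin{align}
&Q(u,w)=A_{w,f}u,\quad y_i(u,w)=\|\Delta_{w,f,i}u\|
&&\forall\,u\in Z_{w,f},\label{linear}\\
&\|v\|^2=\|A_{w,f}v\|^2+\sum_ic_{w,i}\|\Delta_{w,f,i}v\|^2
&&\forall\,v\in\R^d.\label{pythagoras}
\end{align}
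Here $c_{w,i}\ge0$, and $c_{w,i}=1$ for the last $N$ indices $i$.
\end{lemma}

\begin{proof}
Let $K$ be a polyhedral cone with polar cone $K^\circ$.
By Moreau's theorem, see \cite{BC}, we have $p=\proj(u,K)$ if and only if
$p\in K$, $u-p\in K^\circ$ and $p\perp u-p$.
Hence, for every face $F$ of $K$, the projection onto $K$ agrees with the
orthogonal projector $\Pi_F$ onto $\spn F$ on the closed convex cone
$F+(K^\circ\cap F^\perp)$.
These finitely many cones cover $\R^d$, as the choice $F=K\cap(u-p)^\perp$
shows.
The linear map $\Delta:=\lambda(\Pi_F-I)$ satisfies
\[\|v\|^2=\|v+\Delta v\|^2+\tfrac{2-\lambda}{\lambda}\|\Delta v\|^2
\quad\forall\,v\in\R^d.\]

Now let $f$ number the ways of choosing one face for each operation in $w$,
and replace each projection by the corresponding $\Pi_F$.
The end point and the steps then become linear functions $A_{w,f}u$ and
$\Delta_{w,f,i}u$ of the initial point, and summation yields
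\eqref{pythagoras}.
Let $Z_{w,f}$ be the set of all $u$ for which every operation is applied to a
point of the cone associated with its face.
This is an intersection of linear preimages of closed convex cones, and
\eqref{linear} holds on it.
\end{proof}

\section{Convergence analysis}

In Section \ref{sec:principle}, we reduce the analysis of Algorithm
\ref{alg:main} to the existence of one good plan.
Section \ref{sec:stationary} contains the main argument, which concerns
stationary processes of projections.
In Section \ref{sec:existence}, we use it to prove that good plans exist.

\subsection{Good plans imply fast convergence}\label{sec:principle}

\begin{definition}[good plan]
Let $z\in C$, $R\ge1$ and $r\in(0,1)$.
A plan $\pi$ of type $(L,m,n)$ is called $(z,R,r)$-good if there exists
$\delta>0$ such that every run of $\pi$ with
\begin{equation}\label{near}
0<\sigma_i\le\delta\quad\text{and}\quad\|\xi_i-z\|\le R\sigma_i
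\quad\forall\,i\in\{0,\ldots,n\}
\end{equation}
satisfies $\sigma_n\le r^{\ell(\pi)}\sigma_0$.
\end{definition}

\begin{proposition}[one good plan suffices]\label{prop:principle}
The iterates of Algorithm \ref{alg:main} converge to some $x^*\in C$.
If $\ropt(x^*)<r<1$, and if an $(x^*,R,r)$-good plan exists for every
$R\ge1$, then
\[\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le r.\]
\end{proposition}

\begin{proof}
We may assume that the algorithm does not stop.
Convergence follows from Lemma \ref{lem:basic}.
Take $\kappa$ from Lemma \ref{lem:opt} iii) with $z=x^*$, and let
$R:=2\kappa$.
By Lemma \ref{lem:basic}, the end point $x$ and the length $\sigma$ of every
sufficiently late sweep satisfy
\begin{equation}\label{late}
\|x-x^*\|\le2\dist(x,C)\le R\sigma,
\end{equation}
and these lengths tend to zero.
Let $\pi_{i^*}$ be $(x^*,R,r)$-good.
All sufficiently late runs satisfy \eqref{near}, and $\pi_{i^*}$ is tried
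infinitely often.
Hence some run ends at a time $k_1$ from which on we have \eqref{late} and
$D_{i^*}\le r$.

We call a run after time $k_1$ \emph{slow} if it produces a record greater
than $r$.
After time $k_1$, a run that is not a trial uses a plan with $D_i\le r$.
If this run is slow, then $\pi_i$ is not used again before its next trial.
Moreover, every plan other than $\pi_1$ is first used in a trial.
Apart from at most one run of $\pi_1$, the slow runs that are not trials can
therefore be matched with distinct earlier trials of the same plans.
It follows that the slow runs completed by time $k$ cost at most
\[h_k:=2\sqrt k+\ell_1\]
operations in total.

By Lemma \ref{lem:basic} and \eqref{late}, every run after time $k_1$
satisfies $\sigma'\le NR\sigma$.
A run of $\pi_i$ that is not slow satisfies $\sigma'\le r^{\ell_i}\sigma$.
Let $\bar\sigma$ be the value of $\sigma$ at time $k_1$.
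If a run ends at time $k\ge k_1$, we conclude that
\[\|x_k-x^*\|\le R\bar\sigma\,r^{k-k_1-h_k}(NR)^{h_k}.\]
A run that starts at time $k$ costs at most $h_k$ operations, and the error
does not increase during it.
Since $h_k/k\to0$, the claim follows.
\end{proof}

\subsection{Stationary projection processes}\label{sec:stationary}

In this section, the problem is admissible at $z$, and we fix $W=W_{L,m}$ and
$R\ge1$.
We consider a stationary process $(u_k,w_k,b_k)_{k\in\Z}$ with values in
\[\Omega:=\{u\in\R^d:\|u\|\le R\}\times W\times\{0,1\},\]
realized on $\Omega^\Z$.
With $y_k:=y(u_k,w_k)$ and $t_k:=t(u_k,w_k)$, we assume that almost surely
\begin{equation}\label{process}
t_k>0\quad\text{and}\quad t_ku_{k+1}=Q(u_k,w_k)\quad\forall\,k\in\Z.
\end{equation}
One should think of $u_k$ as the error in units of the last sweep.
The marks $b_k$ will be needed in Section \ref{sec:existence}.
We assume no independence, so $u_k$ may depend on future blocks.

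Let $f_k:=\min\{f:u_k\in Z_{w_k,f}\}$ be the label of the linear piece used at
time $k$.
Let $\mc G_k$ be the $\sigma$-algebra generated by $b_k$ and
$(w_i,y_i,b_i)_{i<k}$, which represents the visible past, and let $\mc F_k$
be generated by $\mc G_k$ and the hidden labels $(f_i)_{i<k}$.
We denote by $S_0$ the support of a regular conditional distribution of $u_0$
given $\mc F_0$, and by $S_k$ its shift by $k$ time steps.
Then $(S_k)_{k\in\Z}$ is a stationary sequence of random compact sets, $S_k$
is $\mc F_k$-measurable, and $u_k\in S_k$ almost surely.

\begin{proposition}[all possible states behave alike]\label{prop:rigid}
Almost surely, we have
\[S_k\subset Z_{w_k,f_k}\quad\text{and}\quad
y(v,w_k)=y_k\quad\forall\,v\in S_k.\]
\end{proposition}

\begin{proof}
All statements below hold almost surely, and all sets and numbers we
construct are Borel functions of the random variables above.
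We use two facts.
First, an $\mc F_k$-measurable random closed set that contains $u_k$ has
conditional probability one, and thus contains $S_k$.
Second, a bounded stationary sequence of real random variables that is
nonincreasing must be constant, because its terms have the same expectation.

Let $B_k:=A_{w_k,f_k}/t_k$ and
\[S_k':=\{v\in S_k\cap Z_{w_k,f_k}:\ \|\Delta_{w_k,f_k,i}v\|=y_{k,i}\
\text{for all } i\}.\]
Both are $\mc F_{k+1}$-measurable.
Since $u_k\in S_k'$ and $u_{k+1}=B_ku_k$, the first fact yields
\begin{equation}\label{supports}
S_{k+1}\subset B_kS_k'.
\end{equation}

\emph{Step 1: Dimensions.}
We define
\[U_k:=\spn S_k,\quad M_k:=\aff\{vv^T:v\in S_k\},\quad
M_k':=\aff\{vv^T:v\in S_k'\}.\]
We have $M_k'\subset M_k$, and \eqref{supports} implies
$U_{k+1}\subset B_kU_k$ and $M_{k+1}\subset B_kM_k'B_k^T$.
By the second fact, $\dim U_k$ and $\dim M_k$ do not depend on $k$.
Hence $B_k$ maps $U_k$ bijectively onto $U_{k+1}$, and
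\[M_k'=M_k,\qquad M_{k+1}=B_kM_kB_k^T.\]
Consider the closed symmetric set
\[V_k:=\{v\in U_k:vv^T\in M_k\}\supset S_k.\]
The map $X\mapsto B_kXB_k^T$ is injective on the symmetric matrices with
range in $U_k$, so
\begin{equation}\label{onto}
B_kV_k=V_{k+1}.
\end{equation}
The number $\|\Delta_{w_k,f_k,i}v\|^2$ is a linear function of $vv^T$.
This function equals $y_{k,i}^2$ on $M_k'=M_k$, and hence
\begin{equation}\label{same}
\|\Delta_{w_k,f_k,i}v\|=y_{k,i}\quad\text{for all } v\in V_k
\text{ and all } i.
\end{equation}

\emph{Step 2: The sets $V_k$ are compact.}
Let $v_0\in V_0$ and $v_{k+1}:=B_kv_k$, so that $v_k\in V_k$ by \eqref{onto}.
We write $e_k:=\sum_ic_{w_k,i}y_{k,i}^2$ and $p_k:=t_0\cdots t_{k-1}$, with
$p_0:=1$.
Statements \eqref{pythagoras} and \eqref{same} give
$\|v_k\|^2=t_k^2\|v_{k+1}\|^2+e_k$, and therefore
\begin{equation}\label{energy}
\|v_0\|^2=p_n^2\|v_n\|^2+\sum_{k=0}^{n-1}p_k^2e_k\quad\forall\,n\ge1.
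\end{equation}
In particular, $\|v_0\|^2\ge\sum_{k=0}^\infty p_k^2e_k$.
The Cauchy--Schwarz inequality gives $t_k^2\le Ne_k$, so
$p_{k+1}^2\le Np_k^2e_k\to0$.
For the choice $v_0=u_0$, we have $\|v_n\|=\|u_n\|\le R$, and \eqref{energy}
yields $\|u_0\|^2=\sum_{k=0}^\infty p_k^2e_k$.
We have shown that
\[\|u_0\|=\min\{\|v\|:v\in S_0\}.\]
The right-hand side is $\mc F_0$-measurable.
By the first fact, $S_0$ lies in the sphere of this radius.
Thus the trace is constant on $M_0$, and $V_0$ lies in the same sphere.
By stationarity, every $V_k$ is compact.

\emph{Step 3: Volumes.}
Since $t_k>0$, we have $u_k\neq0$ and $\dim U_k\ge1$.
With volumes taken in $U_k$, the ratio
\[\nu_k:=\frac{\vol\conv(S_k\cup\{0\})}{\vol\conv V_k}\]
lies in $(0,1]$ by Step 2.
The bijection $B_k:U_k\to U_{k+1}$ preserves ratios of volumes, so
\eqref{supports} and \eqref{onto} imply
\[\nu_{k+1}\le\frac{\vol\conv(S_k'\cup\{0\})}{\vol\conv V_k}\le\nu_k.\]
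By the second fact, both inequalities are equalities.
Two nested compact convex sets with the same positive volume coincide.
Since $Z_{w_k,f_k}$ is a convex cone, we conclude that
\[S_k\subset\conv(S_k'\cup\{0\})\subset Z_{w_k,f_k}.\]
The second assertion now follows from \eqref{linear} and \eqref{same}.
\end{proof}

The sets $S_k$ are defined in terms of the hidden labels.
The next lemma lets us return to the visible past.

\begin{lemma}[hidden labels do not predict blocks]\label{lem:entropy}
For every $w\in W$, we have $\PP(w_0=w\mid\mc F_0)=\PP(w_0=w\mid\mc G_0)$
almost surely.
\end{lemma}

\begin{proof}
We write $H(\cdot\mid\cdot)$ for the conditional entropy of a random variable
with finitely many values.
We use the chain rule, and the fact that conditional entropy decreases to the
expected limit along an increasing sequence of $\sigma$-algebras, see
\cite[Chapter 4]{Walters}.

By Proposition \ref{prop:rigid}, and since $u_0\in S_0$, the label $f_0$ is
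the smallest $f$ with $S_0\subset Z_{w_0,f}$.
Hence $H(f_0\mid\mc F_0,w_0)=0$.
Let $f^k:=(f_0,\ldots,f_{k-1})$ and $\Phi_k:=H(f^k\mid\mc G_k)$, and define
\begin{align*}
\alpha_k&:=H(w_k\mid\mc G_k)-H(w_k\mid\mc G_k,f^k),\\
\gamma_k&:=H(f_k\mid\mc G_k,w_k,f^k).
\end{align*}
Expanding $H(f^k,w_k\mid\mc G_k)$ in both orders, we find
$H(f^k\mid\mc G_k,w_k)=\Phi_k-\alpha_k$.
As $\mc G_k\subset\mc G_{k+1}$ and $w_k$ is $\mc G_{k+1}$-measurable, we
obtain
\[0\le\Phi_{k+1}\le H(f^{k+1}\mid\mc G_k,w_k)=\Phi_k-\alpha_k+\gamma_k.\]
Shifting time by $-k$ shows that $\gamma_k\to H(f_0\mid\mc F_0,w_0)=0$ and
\[\alpha_k\to\alpha:=H(w_0\mid\mc G_0)-H(w_0\mid\mc F_0)\ge0.\]
If $\alpha$ were positive, then $\Phi_k$ would become negative, so $\alpha=0$.
Since $\mc G_0\subset\mc F_0$ and entropy is strictly concave, the two
conditional distributions of $w_0$ coincide.
\end{proof}

\subsection{Existence of good plans}\label{sec:existence}

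We first express the benchmark in terms of blocks.

\begin{lemma}[good blocks]\label{lem:blocks}
Let $z\in C$, $R\ge1$ and $\ropt(z)<r<1$.
Then there exist $L,m\ge1$ and $\delta_0>0$ with the following property,
where $\theta:=\frac12r^{L+N}$.
For every $x$ with $\|x-z\|\le\delta_0$, there is a block in $W_{L,m}$ that,
applied to $x$, ends with a sweep of length at most
$\frac{\theta}{2R}\|x-z\|$.
If $\rfix(z)<r$, then one block can be chosen for all these $x$.
\end{lemma}

\begin{proof}
Let $\rho<r$ be attainable with constants $\beta$ and $\delta_0$, and let it
be attainable with a single sequence if $\rfix(z)<r$.
Choose $L$ with $8N\beta R\rho^L\le r^{L+N}$.
Then choose $m$ such that every element of $\Lambda$ is within distance
$\eta:=\beta\rho^L/L$ of $\{\lambda_1,\ldots,\lambda_m\}$.

Take the first $L$ operations that Definition \ref{def:rates} provides for
$x$, and replace their parameters by nearest elements of this finite set.
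By nonexpansiveness and Lemma \ref{lem:basic} i), this moves the end point by
at most $L\eta\dist(x,C)$.
The new end point is thus within distance $2\beta\rho^L\|x-z\|$ of $C$, and a
subsequent sweep has length at most
$2N\beta\rho^L\|x-z\|\le\frac{\theta}{2R}\|x-z\|$.
\end{proof}

In general, the good block depends on $x$.
We now show that step lengths suffice to obtain the same rate nevertheless.

\begin{proposition}[good plans exist]\label{prop:exist}
Let $z\in C$, $R\ge1$ and $r\in(0,1)$.
An $(z,R,r)$-good plan exists in each of the following cases.
\begin{itemize}
\item [i)] We have $\rfix(z)<r$.
\item [ii)] The problem is admissible at $z$, and $\ropt(z)<r$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $L$, $m$, $\delta_0$ and $\theta$ from Lemma \ref{lem:blocks}, and let
$W:=W_{L,m}$.
In case i), the plan of type $(L,m,1)$ that applies the single good block is
good, with $\delta=\delta_0/R$.

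Consider case ii).
Lemma \ref{lem:blocks} with $x=z+\sigma u$ and Lemma \ref{lem:zoom} give
\begin{equation}\label{oracle}
\min_{w\in W}t(u,w)\le\theta/2\quad\text{whenever}\quad\|u\|\le R.
\end{equation}
We assume that no good plan exists and derive a contradiction.

\emph{Step 1: A finite game.}
Fix an integer $n\ge2R$.
In each round $k=0,\ldots,n-1$, a controller names a block $w_k\in W$, and an
opponent replies with a report $\hat y_k\in Y_{L,n}$.
The opponent wins if the resulting play has a \emph{witness}.
By this we mean a pair $(\xi_0,\sigma_0)$ such that applying
$w_0,\ldots,w_{n-1}$ as in Algorithm \ref{alg:run} produces exactly the
reports $\hat y_0,\ldots,\hat y_{n-1}$, satisfies \eqref{near} with
$\delta=1/n$, and yields
\begin{equation}\label{slowrun}
\sigma_n>r^{n(L+N)}\sigma_0=(2\theta)^n\sigma_0.
\end{equation}
The game is finite and has perfect information, so by backward induction one
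of the players has a winning strategy.
A winning strategy of the controller would be a good plan of type $(L,m,n)$.
Hence the opponent has a winning strategy, and we fix one.

\emph{Step 2: A random play.}
We let the controller play against this known strategy as follows.
If there is a block that the opponent would answer in round $k$ with a report
$\hat y$ satisfying $\tau(\hat y)\le\theta$, the controller names the first
such block in a fixed ordering of $W$, and we set $b_k:=0$.
Otherwise, we set $b_k:=1$, and $w_k$ is drawn uniformly from $W$,
independently of the previous rounds.
Note that $b_k$ is determined by the previous rounds.

We select one witness for each of the finitely many plays that can occur, and
we set $u_k:=(\xi_k-z)/\sigma_k$.
Then $\|u_k\|\le R$.
The steps of the $k$-th block are no longer than $2R\sigma_k\le n\sigma_k$, so
the reports are not truncated.
By Lemma \ref{lem:zoom}, and since $\sigma_k\le1/n$, the quantities
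\begin{equation}\label{errors}
\begin{gathered}
\|\hat y_k-y(u_k,w_k)\|,\qquad|\sigma_{k+1}/\sigma_k-t(u_k,w_k)|,\\
\|t(u_k,w_k)u_{k+1}-Q(u_k,w_k)\|
\end{gathered}
\end{equation}
are bounded by a number $\eps_n$ that depends neither on $k$ nor on the play,
and $\eps_n\to0$ as $n\to\infty$.

\emph{Step 3: A stationary limit.}
We extend the random sequence $(u_k,w_k,b_k)_{0\le k<n}$ periodically to $\Z$
and shift it by an independent, uniformly distributed element of
$\{0,\ldots,n-1\}$.
This defines a stationary law $\PP_n$ on the compact metrizable space
$\Omega^\Z$.
A subsequence of these laws converges weakly to a stationary law $\PP$.
We now use the notation of Section \ref{sec:stationary} for the coordinates
of $\Omega^\Z$.

Under $\PP_n$, a fixed finite window of coordinates lies within one period
with probability $1-O(1/n)$.
Since $Q$ and $t$ are continuous, the bounds on \eqref{errors} and the
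definition of $b_k$ show that $\PP$-almost surely, we have
$t_ku_{k+1}=Q(u_k,w_k)$ and
\begin{equation}\label{marks}
t_k\le\theta\ \text{ if }b_k=0,\qquad t_k\ge\theta\ \text{ if }b_k=1.
\end{equation}

Let $\eta>0$.
If $\eps_n\le\eta$, then \eqref{slowrun} implies that the average of
$\log(t_k+\eta)$ over one period is at least $\log(2\theta)$.
Hence $\E\log(t_0+\eta)\ge\log(2\theta)$ under $\PP$.
As $t_0$ is bounded, monotone convergence gives
\[\E\log t_0\ge\log(2\theta).\]
In particular, $t_0>0$ almost surely, so \eqref{process} holds.
In view of \eqref{marks}, we also obtain $\PP(b_0=1)>0$.

Next, let $w\in W$, and let $\psi$ be a continuous function of $b_0$ and
finitely many of the variables $(w_i,y_i,b_i)_{i<0}$.
We claim that
\begin{equation}\label{uniform}
\E\big[\psi\,b_0\big(\mathbf 1_{\{w_0=w\}}-1/\#W\big)\big]=0.
\end{equation}
In the construction of $\PP_n$, condition on a shift for which all
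coordinates involved lie within one period, and replace each $y_i$ by the
corresponding report.
Then $\psi b_0$ is determined by the earlier rounds, so the expectation
vanishes by Step 2.
The replacement causes an error that tends to zero, by \eqref{errors} and
uniform continuity, and the remaining shifts have probability $O(1/n)$.
This proves \eqref{uniform}.
By a monotone class argument, it holds for all bounded $\mc G_0$-measurable
$\psi$.
With Lemma \ref{lem:entropy}, we conclude that
\begin{equation}\label{allblocks}
\PP(w_0=w\mid\mc F_0)=1/\#W\quad\text{almost surely on }\{b_0=1\}.
\end{equation}

\emph{Step 4: The contradiction.}
For $w\in W$, consider the event
\[\Gamma_w:=\Big\{b_0=1,\ \min_{v\in S_0}t(v,w)<\theta\Big\}\in\mc F_0.\]
Almost surely on $\{b_0=1,\,w_0=w\}$, Proposition \ref{prop:rigid} and
\eqref{marks} yield $t(v,w)=t_0\ge\theta$ for all $v\in S_0$.
Together with \eqref{allblocks}, this gives
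\[0=\PP(\Gamma_w\cap\{w_0=w\})=\PP(\Gamma_w)/\#W.\]
But $u_0\in S_0$ almost surely, so by \eqref{oracle}, the events $\Gamma_w$
cover $\{b_0=1\}$ up to a null set.
This contradicts $\PP(b_0=1)>0$.
\end{proof}

We can now state and prove our main result.

\begin{theorem}[step lengths suffice for the optimal rate]\label{thm:main}
Let $C_1,\ldots,C_N\subset\R^d$ be closed convex sets with
$C=\cap_{j=1}^NC_j\neq\emptyset$, let $1\in\Lambda\subset(0,2]$, and let
$x_0\in\R^d$.
Then the iterates of Algorithm \ref{alg:main} converge to a point $x^*\in C$,
and
\[\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\rfix(x^*).\]
If the tangent cones of $C_1,\ldots,C_N$ at $x^*$ are polyhedral, then
\[\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le\ropt(x^*).\]
\end{theorem}

\begin{proof}
Convergence is part of Proposition \ref{prop:principle}, and either bound is
trivial if its right-hand side equals one.
Otherwise, let $r$ be any number between this right-hand side and one.
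Then $\ropt(x^*)<r$, Proposition \ref{prop:exist} provides an
$(x^*,R,r)$-good plan for every $R\ge1$, and Proposition \ref{prop:principle}
bounds the left-hand side by $r$.
\end{proof}

For affine subspaces, Lemma \ref{lem:opt} ii) shows that the theorem is exact.
The worst rate of Algorithm \ref{alg:main} over all initial points equals
$\ropt$, and there is an initial point from which no projection method does
better.

\section{Two instructive examples}\label{sec:examples}

In this section, we take $\Lambda=\{1\}$.
The toy problem in \cite{Rieger} consists of lines through the origin.
A step from one line to another multiplies the error by the cosine of their
angle, so $\ropt$ is the smallest of these cosines.
It is attained by a periodic order with long steps.
The following examples show that neither feature is typical of optimal orders
in general.

\begin{example}[feedback is necessary]
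Let $d\ge3$ and $\varphi\in(0,\pi/4)$, and let $e_1,\ldots,e_d$ be the
standard basis.
For unit vectors $v\perp e_1$, let $a(v):=\cos(\varphi)e_1+\sin(\varphi)v$.
We consider the hyperplanes $a(v)^\perp$, where $v$ runs through a finite
$\eta$-dense subset of the unit sphere of $e_1^\perp$.
For small $\eta$, their intersection is $\{0\}$.

Every $x\in\R^d$ lies in a plane $\spn\{e_1,v\}$ with a unit vector
$v\perp e_1$.
In this plane, $a(v)^\perp$ and $a(-v)^\perp$ are lines at the angle
$2\varphi$, so $L$ alternating projections reduce $\|x\|$ at least by the
factor $\cos^{L-1}(2\varphi)$.
Replacing $\pm v$ by nearest available vectors changes each projector by at
most $2\eta$.
Hence
\[\ropt\le\big(\cos^{L-1}(2\varphi)+2L\eta\big)^{1/L}\quad\forall\,L\ge1,\]
and this bound comes arbitrarily close to $\cos(2\varphi)$ for small $\eta$.

On the other hand, the projection from $a(v)^\perp$ to $a(v')^\perp$
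multiplies $(d-1)$-dimensional volumes by
$\langle a(v),a(v')\rangle\ge\cos(2\varphi)$.
Every product $P$ of $k$ projectors therefore satisfies
\[\sum_{i=1}^d\|Pe_i\|\ge\|P\|\ge\cos^{k/(d-1)}(2\varphi).\]
Thus no order that is chosen independently of the initial point, whether
deterministic or random, guarantees a better rate than
$\cos^{1/(d-1)}(2\varphi)$.
For small $\eta$, Algorithm \ref{alg:main} asymptotically needs fewer
projections per digit by a factor of almost $d-1$.
\end{example}

\begin{example}[long steps can mislead]
Let $d=3$, $\eps\in(0,\pi/8)$ and $\omega:=2/\sin\eps$.
The spiral
\[q(s):=(\sin(s)\cos(\omega s),\,\sin(s)\sin(\omega s),\,\cos(s)),
\quad s\in[0,\pi/2],\]
leads from $e_3$ to the equator of the unit sphere, and it satisfies
$|\langle q',e_3\rangle|\le\|q'\|/\omega$.
Let $q_i:=q(\frac{i\pi}{2M})$ and
$n_i:=q_{i-1}-\langle q_{i-1},q_i\rangle q_i$.
For large $M$, the vectors $n_i$ are almost tangent to the spiral, so each of
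the planes $n_1^\perp,\ldots,n_M^\perp,q_M^\perp$ makes an angle of at most
$\eps$ with $e_3$.
Our sets are these planes, the line $\R e_3$, and the two lines $L_\pm$
spanned by $(\pm\sin2\eps,0,\cos2\eps)$.

The angle between $L_+$ and $L_-$ is $4\eps$, and either line makes an angle
of at most $3\eps$ with every other set.
Started on $L_+$, the remotest-set rule therefore alternates between these two
lines and converges with the rate $\cos(4\eps)$.
If the sets are drawn independently from any fixed distribution, the mean
projector $\bar P$ is positive semidefinite, and for $x_0=e_3$ we have
\[\E\|x_k\|\ge\langle\bar P^ke_3,e_3\rangle
\ge\langle\bar Pe_3,e_3\rangle^k\ge\cos^{2k}(2\eps).\]
Both rates tend to one as $\eps\to0$.

However, the projection onto $n_i^\perp$ maps $q_{i-1}$ to a multiple of
$q_i$.
Projecting onto $\R e_3,n_1^\perp,\ldots,n_M^\perp,q_M^\perp$ in this order
thus sends every point to the origin, and $\ropt=0$.
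The optimal order takes many very short steps to prepare a single long one.
\end{example}

\section{Conclusion}

For problems with polyhedral tangent cones, the information on which
\cite{Rieger} proposed to base the choice of projections is sufficient.
One deterministic rule that sees only step lengths asymptotically matches
every linear rate that can be guaranteed by choosing orders and relaxation
parameters, even with full knowledge of the problem.

Two questions remain open.
For tangent cones that are not polyhedral, such as the semidefinite cone at a
matrix of low rank, we have proved the bound $\rfix$ only, and we do not know
whether $\ropt$ can always be reached.
Moreover, our proof of Proposition \ref{prop:exist} relies on compactness and
gives no bound on the size of a good plan, and enumerating all plans is far
too slow for practical use.
It would be valuable to identify classes of problems for which nearly optimal
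plans can be learned quickly.

\end{document}
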